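\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lags}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hg}{\hat g}
\newcommand{\Alg}{\textsc{SlowReplay}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Alg: Slow Query Points Are Near-Optimal for\\ Heterogeneous Convex Optimization under Every Participation Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth stochastic convex optimization with $M$ heterogeneous machines that may be slow, late or absent according to an arbitrary schedule. For every schedule and every noise level, we determine the minimax error up to logarithmic factors. The error is given by a combinatorial formula, and it is attained by an algorithm that does not know the schedule in advance. In particular, when every local objective is smooth, waiting for the slowest machine can cost a factor of nearly $\sqrt M$ in time. The algorithm uses slowly changing query points, which let each machine be analyzed at its own pace.
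\end{abstract}

\section{Introduction}
In federated and distributed learning, the server rarely controls when machines respond. Devices differ in speed, go offline and return. If all machines sample from one distribution, a late machine can be ignored. If their data are \emph{heterogeneous}, a late machine holds a part of the objective that no other machine can supply.

There are two common responses. The first is to wait until every machine has contributed to the current step. This permits acceleration, but each step takes as long as the slowest machine. The second is to keep the latest gradient of each machine and proceed with stale information. This avoids waiting, but the usual guarantees are not accelerated and degrade with the delays.

This leaves a basic question, which to our knowledge has remained open even for exact gradients:
\begin{center}
\emph{Given a pattern of participation and delays, what is the smallest error that any algorithm can guarantee?}
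\end{center}
We answer it, up to logarithmic factors, when every local objective is convex and $L$-smooth. No bound on the dissimilarity between machines is needed. We associate a number $\eps_*$ with each schedule, in Eq.~\eqref{eq:epsstar}, and prove two results.
\begin{itemize}
\item Our algorithm, \Alg, attains error $O(\eps_*\log 2M)$ while observing the schedule online (Thm.~\ref{thm:main}).
\item Every randomized algorithm has worst-case error $\tilde\Omega(\eps_*)$, even if it knows the whole schedule. For exact gradients the bound is $\Omega(\eps_*)$ (Thm.~\ref{thm:lower}).
\end{itemize}

We start from the idea behind SLowcal-SGD of Dahan and Levy~\cite{DL}. They query gradients at a linearly weighted average of the iterates, and show that the slow movement of this average limits the bias caused by local updates. Their machines synchronize at regular intervals. We use the same query points to limit the bias caused by \emph{absence}. Each machine may observe the slow sequence along a different subsequence, and the server can repair the steps that a machine missed after it returns.

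Table~\ref{tab} specializes our results to the case where machine $i$ needs time $\theta_i$ per gradient. The largest time $\theta_1$ is paid only once. After that, the optimization term depends on a quantity $\Delta$ that can be as small as $\theta_1/\sqrt M$. App.~\ref{app:table} gives the computations.

\begin{table}[t]
\centering
\caption{Time to reach a small error $\eps$ with computation times $\theta_1\ge\dots\ge\theta_M$ of mean $\bar\theta$, for $L=D=1$. Here $\Delta=\max_m\theta_m\sqrt{m/M}\le\theta_1$ and $\Gamma=\max_m \theta_m m/M\le\bar\theta$. The last two rows omit logarithmic factors.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}
\hline
\textbf{Method} & \textbf{Time}\\ \hline
Accelerated Minibatch SGD \cite{Dekel,Lan} & $\frac{\theta_1}{\sqrt\eps}+\frac{\theta_1\sigma^2}{M\eps^2}$\\ \hline
Malenia SGD with acceleration \cite{TR,Tyurin} & $\frac{\theta_1}{\sqrt\eps}+\frac{\bar\theta\sigma^2}{M\eps^2}$\\ \hline
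\Alg\ (this paper) & $\theta_1+\frac{\Delta}{\sqrt\eps}+\frac{\Gamma\sigma^2}{M\eps^2}$\\ \hline
\textbf{Lower bound} (this paper) & $\theta_1+\frac{\Delta}{\sqrt\eps}+\frac{\Gamma\sigma^2}{M\eps^2}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
For homogeneous machines, Woodworth et al.~\cite{WWSMS} prove lower bounds for general dependency graphs between queries. Arbitrary delays are studied in \cite{Cohen,Mishchenko,Koloskova}.

The closest work in the heterogeneous case is that of Tyurin and Richt\'arik~\cite{TR}, extended to varying speeds by Tyurin~\cite{Tyurin}. Their method, Malenia SGD, waits for all machines in every step. They prove it optimal for nonconvex problems in which only the \emph{average} objective is assumed $L$-smooth. That assumption allows one machine to hold the entire objective, with local smoothness $ML$. We use the assumption customary in federated learning, that each local objective is $L$-smooth, and the answer changes.

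Stored gradients appear in incremental aggregated gradient methods~\cite{Blatt}, and are used for unavailable devices in~\cite{Gu}. See~\cite{WJ} for federated averaging under arbitrary participation. Our corrections resemble those of SAGA~\cite{SAGA} and of optimistic learning with delays~\cite{Flaspohler}. Our waiting rule refines the bounded staleness rule of~\cite{Ho}.

Gradient sliding~\cite{LO,BK} already shows that components with small smoothness constants can be queried less often. Zhang and Jaillet~\cite{ZJ} handle several update rates in distributed nonsmooth problems, using proximal terms centered at several past points, as we do. In these works the query rates are prescribed. Here the schedule is irregular, unknown and imposed on the algorithm.

Querying at averaged iterates is developed in \cite{NS,Cutkosky,Kavis}. It is combined with optimism in \cite{Joulani}, and applied to homogeneous asynchronous learning in \cite{Aviv}. Our lower bound combines three known devices: splitting a chain among machines~\cite{AS}, random rotations with flat regions~\cite{WS}, and hiding the next coordinate by Bernoulli noise~\cite{Arjevani,WBSS}. We fit the owners and the widths of the links to the schedule.

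\section{Setting: Stochastic Optimization under a Schedule}
\label{sec:setting}
The objective is $f(x)=\frac1M\sum_{i=1}^M f_i(x)$ over $\reals^d$. Given a point $x$, machine $i$ draws a fresh sample $z\sim\mathcal D_i$ and returns a gradient estimate $g_i(x;z)$. The error of an output $\hat x$ is $\E f(\hat x)-f(w^*)$, where $w^*$ is a global minimizer of $f$.

\paragraph{Schedules.}
Time takes the values $0,1,\dots,T$. A \emph{schedule} is a set of \emph{jobs}. Each job has a machine, a start time and a strictly later end time. The server chooses a query point when the job starts, and receives one gradient estimate when it ends. A machine may start a job at or after the end of its previous job, and may be idle for any length of time. Decisions at time $t$ may use all jobs that have ended by time $t$. The output is due at time $T$.

The schedule is fixed and does not depend on the samples. We take the worst objective for the given schedule, so the availability of a machine may be related to its data. This differs from models that sample participants at random, independently of the objective, where faster rates are possible.

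\paragraph{Assumptions.}
Each $f_i$ is convex with an $L$-Lipschitz gradient on $\reals^d$, and $\|w^*\|\le D$. For all $x$ and $i$,
\[
\E\, g_i(x;z)=\nabla f_i(x),\qquad \E\|g_i(x;z)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
Nothing else is assumed about the estimates. The parameters $L,D>0$ and $\sigma\ge0$ are known.

\paragraph{The Value of a Schedule.}
A job is \emph{inside} a time interval $I$ if it both starts and ends in $I$. For a set $S$ of machines, let $c(I,S)$ be the largest number of jobs that a machine of $S$ has inside $I$.

\begin{definition}
A \emph{cut} $\C$ is a partition of $\{0,\dots,T\}$ into consecutive intervals $I_0,\dots,I_p$, together with nonempty sets of machines $S_0,\dots,S_p$. With $m_j=|S_j|$ and $c_j=c(I_j,S_j)$, let
\[
R(\C)=1+\sum_{j=1}^p\sqrt{\frac{M}{m_j}},\qquad B(\C)=M^2\sum_{j=0}^p\frac{c_j}{m_j}.
\]
The value of the cut and the value of the schedule are
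\begin{equation}\label{eq:epsstar}
\val(\C)=\min\left\{\frac{LD^2}{R(\C)^2},\ \frac{\sigma D}{\sqrt{B(\C)}}\right\},\qquad \eps_*=\max_\C\val(\C).
\end{equation}
The second term in the minimum is $+\infty$ when $B(\C)=0$.
\end{definition}

A cut names, for each period, a group of machines that holds back progress. The quantity $R(\C)$ acts as a number of rounds, and $B(\C)$ as a number of samples. For example, suppose that all machines complete a job in every unit of time. Singleton intervals give a value of $LD^2/(T+1)^2$, and a single interval gives $\min\{LD^2,\sigma D/\sqrt{MT}\}$. These are the two terms in the rate of accelerated Minibatch SGD.

\paragraph{Notation:} We use the weights $\alpha_n=n$ and write $A_n=\sum_{m=0}^n\alpha_m=n(n+1)/2$. Intervals of times and of stages consist of integers.

\section{Our Approach}
Section~\ref{sec:anytime} gives the property of slow query points that we need. Section~\ref{sec:alg} presents the algorithm, its guarantees and the lower bound.

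\subsection{Anytime Averaging along a Subsequence}
\label{sec:anytime}
Given iterates $w_1,w_2,\dots$, define the query points by $x_0=0$ and
\begin{equation}\label{eq:x}
x_n=\frac{A_{n-1}}{A_n}x_{n-1}+\frac{\alpha_n}{A_n}w_n .
\end{equation}
Every subsequence of $\{x_n\}$ is again a sequence of weighted averages. The anytime inequality \cite{Cutkosky}, with the smoothness term retained as in \cite{Joulani}, therefore applies to a machine that sees only some of the query points.

\begin{theorem}\label{thm:anytime}
Let $F$ be convex and $L$-smooth, let $0=s_0<s_1<\dots<s_K=N$, and put $g_k=\nabla F(x_{s_k})$. For all iterates $\{w_n\}$ and all $u\in\reals^d$,
\[
A_N\big(F(x_N)-F(u)\big)\le\sum_{k=1}^K\ \sum_{n\in(s_{k-1},s_k]}\alpha_n\, g_k\cdot(w_n-u)-\sum_{k=1}^K\frac{A_{s_{k-1}}}{2L}\|g_k-g_{k-1}\|^2 .
\]
\end{theorem}
Thus one gradient, taken at the end of an absence, is a valid loss vector for all the steps that were missed.

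\subsection{\Alg}
\label{sec:alg}
Alg.~\ref{alg} proceeds in \emph{stages}. Stage $0$ is a warm-up at $x_0$, and stage $n\ge1$ begins when $w_n$ and $x_n$ are computed. The input $N$ is the index of the final point. Set
\begin{equation}\label{eq:params}
\nu=\frac{\sigma^2N^3}{ML^2D^2},\qquad \lambda=2560L,\qquad \Lags=\{1,2,4,\dots,2^{J-1}\},
\end{equation}
where $2^{J-1}$ is the smallest power of two greater than $\sqrt M$. Thus $J=O(\log 2M)$. The algorithm has four parts.

\medskip\noindent
\textbf{(i) Batches.} Each machine collects estimates at one point $x_s$ in a \emph{batch} with \emph{label} $s$. The server stores the label $r_i$ and the mean $\hg^i$ of the last closed batch of machine $i$. In stage $n$, the \emph{staleness} of the machine is $n-r_i$. A batch closes when its size times the staleness exceeds $\nu$.

\smallskip\noindent
\textbf{(ii) Gate.} The server leaves stage $n\ge1$ only if
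\begin{equation}\label{eq:gate}
\big|\{i:\ n-r_i\ge h\}\big|\le M/h^2\qquad\text{for all integers }h\ge1 .
\end{equation}

\noindent
\textbf{(iii) Replay.} A new batch reveals a correction for each stage that its machine missed. These corrections are applied one per stage, after a lag from $\Lags$. The vector $y_n$ holds the corrections due in stage $n$.

\smallskip\noindent
\textbf{(iv) Update.} With $w_n=0$ for $n\le0$, the new iterate is
\begin{equation}\label{eq:w}
v_n=y_n+\frac{\alpha_n}{M}\sum_{i=1}^M\hg^i,\qquad
w_n=\argmin_{\|w\|\le D}\Big\{v_n\cdot w+\frac\lambda2\sum_{\ell\in\Lags}\frac{\|w-w_{n-\ell}\|^2}{\ell}\Big\}.
\end{equation}
This is one projected gradient step from a weighted average of $J$ earlier iterates.

\begin{algorithm}[t]
\caption{\Alg}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $N,L,D,\sigma$. \textbf{Initialize:} $n=0$, $x_0=0$, and $y_m=0$ for all $m$.
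\STATE \textbf{Warm-up:} Query every job at $x_0$, until the sorted numbers of answers per machine satisfy $b_{(m)}>\nu Nm/M$ for all $m$, where $b_{(1)}\le\dots\le b_{(M)}$. Call this time $t_1$.
\STATE At time $t_1$, let $\hg^i$ be the mean answer of machine $i$, set $r_i=0$, and ignore all unfinished jobs. Set $n=1$, compute $w_1$ and $x_1$, and run \emph{Dispatch}.
\FOR{$t=t_1+1,t_1+2,\dots$}
\STATE \emph{Collect:} Add each arriving answer that is not ignored to the open batch of its machine $i$, and run \textsc{Test}$(i)$.
\STATE \emph{Advance:} If Eq.~\eqref{eq:gate} holds, increase $n$ by one and compute $w_n,x_n$ by Eqs.~\eqref{eq:w} and \eqref{eq:x}.
\STATE \emph{Dispatch:} For each machine $i$ that starts a job, first run \textsc{Test}$(i)$. Then, if $i$ has no open batch and $r_i<n$, open a batch with label $n$. If $i$ now has an open batch, with label $s$, query $x_s$. Otherwise query $x_n$ and ignore the job.
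\ENDFOR
\STATE \textbf{Output:} $x_N$, as soon as it is computed.
\smallskip
\STATE \textsc{Test}$(i)$: If $i$ has an open batch with label $s$, size $b$ and mean $\hg$, and $b(n-r_i)>\nu$, then:
\STATE \qquad let $\ell$ be the smallest power of two with $\ell\ge n-r_i$;
\STATE \qquad for each $m\in(r_i,n]$, add $\alpha_m(\hg-\hg^i)/M$ to $y_{m+\ell}$;
\STATE \qquad set $\hg^i=\hg$ and $r_i=s$, and close the batch.
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{Remark:} All labels, batch sizes and stage boundaries depend on the schedule and not on the samples. In particular, the stopping time is deterministic.

\subsubsection{Guarantees \& Intuition}
\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:setting}, for every schedule and every $N\ge1$, one of the following holds.
\begin{enumerate}
\item[(a)] Alg.~\ref{alg} stops by time $T$, and $\E f(x_N)-f(w^*)\le 3300\,J\,LD^2/N^2$.
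\item[(b)] Alg.~\ref{alg} does not stop by time $T$, and some cut has $R(\C)\le2N$ and $\val(\C)\ge LD^2/(4N^2)$.
\end{enumerate}
Consequently, error $O(\eps_*\log 2M)$ is attainable at time $T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix a schedule, a cut $\C$ and any radius $\bar D\ge D$. Let
\[
q=\max\big\{1,\,|\{j\ge1:c_j>0\}|\big\},\qquad \kappa=1+\lceil\log_8q\rceil .
\]
In every sufficiently large dimension, consider any randomized algorithm whose queries and output have norm at most $\bar D$. There is an instance satisfying the assumptions of Sec.~\ref{sec:setting} on which its error at time $T$ is at least $\val(\C)/(256\kappa^2)$.
\end{theorem}

For a maximizing cut, $q\le R(\C)\le\sqrt{LD^2/\eps_*}$. The two theorems therefore give, for every schedule and in sufficiently large dimension,
\[
\Omega\left(\frac{\eps_*}{\log^2(2LD^2/\eps_*)}\right)\ \le\ \text{minimax error}\ \le\ O(\eps_*\log 2M).
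\]
If $\sigma=0$, a maximizing cut has all $c_j=0$, and the lower bound is $\eps_*/256$.

One need not know $\eps_*$ to use the algorithm. Choose $N$ from the desired accuracy. As long as the algorithm is still running, no other algorithm can guarantee an error below $\Omega\big(LD^2/(N\log 2N)^2\big)$.

\begin{corollary}\label{cor:fixed}
Suppose that machine $i$ runs consecutive jobs of integer duration $\theta_i$ from time $0$, and define $\Delta,\Gamma$ as in Table~\ref{tab}. If $T<\theta_1$, then $\eps_*=LD^2$. If $T\ge4\theta_1$, then
\[
\eps_*=\Theta\left(\min\left\{LD^2,\ \frac{LD^2\Delta^2}{T^2}+\sigma D\sqrt{\frac{\Gamma}{MT}}\right\}\right).
\]
\end{corollary}

\paragraph{Intuition.}
The gate allows about a $1/\ell^2$ fraction of the machines to have staleness $\ell$. Their share of $f$ has smoothness about $L/\ell^2$, and it is queried about $N/\ell$ times. Acceleration on this share alone would give error $(L/\ell^2)D^2/(N/\ell)^2=LD^2/N^2$. Each of the $J$ scales should thus contribute the same error.

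The difficulty is that the shares change, and the server does not know how long an absence will last. Thm.~\ref{thm:anytime} removes the need to know, since the gradient at the end of the absence is the right one. What remains is the cost of applying a correction $\ell$ stages late. This cost depends on $\|w_{n+\ell}-w_n\|$, which the update in Eq.~\eqref{eq:w} controls at every scale.

\subsection{Proof Sketch for Theorem~\ref{thm:main}}
For part (a), apply Thm.~\ref{thm:anytime} to each $f_i$ along the labels of its batches. The right-hand side splits into three terms:
\begin{itemize}
\item (A), the regret of $\{w_n\}$ against the vectors $\{v_n\}$;
\item (B), the cost of replaying changes in the true gradients late, less the smoothness terms of Thm.~\ref{thm:anytime};
\item (C), the cost of replaying the noise late.
\end{itemize}
Let $\En=\sum_{\ell\in\Lags}\ell^{-1}\sum_n\|w_{n+\ell}-w_n\|^2$. The update gives $\mathrm{(A)}\le\frac\lambda2(JD^2-\En)$. The gate and the batch rule bound each of (B) and (C), in expectation, by $\frac\lambda4\En+O(JLD^2)$. The $\En$ terms cancel, and division by $A_N$ gives the rate.

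For part (b), a failure of the gate at scale $h$ exhibits more than $M/h^2$ machines with few jobs in the last $\lceil h/2\rceil$ stages. Following such failures backwards from time $T$ produces a cut. The full proof is in App.~\ref{app:main}.

\section{Conclusion}
We have characterized, up to logarithmic factors, the minimax error of heterogeneous smooth stochastic convex optimization under every schedule. Three questions remain: \textbf{(a)} closing the logarithmic gaps; \textbf{(b)} adapting to unknown $L$, $D$ and $\sigma$; and \textbf{(c)} finding the value of a schedule when the local objectives are known to be similar.

\appendix

\section{Explanations Regarding Table~\ref{tab}}
\label{app:table}
Both baselines take $O(1/\sqrt\eps)$ accelerated steps, and each step needs gradient variance $O(\eps^{3/2})$. Minibatch SGD collects equally many samples from all machines, which takes time $O(\theta_1+\theta_1\sigma^2/(M\eps^{3/2}))$ per step. Malenia SGD lets the faster machines keep sampling, which replaces the second $\theta_1$ by $\bar\theta$. The last two rows follow from Theorems~\ref{thm:main} and~\ref{thm:lower} together with Corollary~\ref{cor:fixed}.

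\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We always have $\eps_*\le LD^2$. If $T<\theta_1$, a single interval with $S_0=\{1\}$ attains this value. Now let $T\ge4\theta_1$.

\textbf{Lower bound on $\eps_*$:} Take $m$ attaining $\Delta$. Use intervals of $\theta_m$ points each, except possibly the last, with all $S_j=\{1,\dots,m\}$. Then $B=0$ and $R\le(2T/\theta_m)\sqrt{M/m}=2T/\Delta$. Next take $m$ attaining $\Gamma$, and use a single interval with $S_0=\{1,\dots,m\}$. Then $R=1$ and $B\le M^2T/(m\theta_m)=MT/\Gamma$. The better of these two cuts has the claimed value.

\textbf{Upper bound on $\eps_*$:} In any cut, $S_j$ contains a machine whose duration is at most $\theta_{m_j}$. Hence $|I_j|\le(c_j+2)\theta_{m_j}$. Sum over $j$, using $\theta_m\le\Gamma M/m$ and $\theta_m\le\Delta\sqrt{M/m}$:
\[
T\le\Gamma B/M+2\Delta R+2\theta_1 .
\]
Thus $B\ge MT/(4\Gamma)$ or $R\ge T/(8\Delta)$. Either alternative gives the claimed bound.
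\end{proof}

\section{Proof of Theorem~\ref{thm:anytime}}
\begin{proof}
Write $a=s_{k-1}$ and $b=s_k$. By Eq.~\eqref{eq:x},
\[
\sum_{n\in(a,b]}\alpha_n(w_n-u)=(A_b-A_a)(x_b-u)+A_a(x_b-x_a).
\]
Convexity and smoothness give
\[
g_k\cdot(x_b-u)\ge F(x_b)-F(u),\qquad g_k\cdot(x_b-x_a)\ge F(x_b)-F(x_a)+\frac{\|g_k-g_{k-1}\|^2}{2L}.
\]
Therefore
\[
\sum_{n\in(a,b]}\alpha_n g_k\cdot(w_n-u)\ge A_b\big(F(x_b)-F(u)\big)-A_a\big(F(x_a)-F(u)\big)+\frac{A_a}{2L}\|g_k-g_{k-1}\|^2 .
\]
Sum over $k$ and use $A_0=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Suppose first that the algorithm stops by time $T$.

\paragraph{Notation:}
Number the closed batches of machine $i$ by $k=0,\dots,K_i-1$, where batch $0$ is the warm-up. Batch $k$ has label $s_k^i$, size $b_k^i$ and mean $\hg_k^i$, and it closes during stage $e_k^i\le N-1$. For the analysis, append a virtual batch $k=K_i$ with $s_k^i=e_k^i=N$, size $b_k^i=\infty$ and mean $\nabla f_i(x_N)$.

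We omit the superscript $i$ when it is clear. Put $g_k=\nabla f_i(x_{s_k})$ and $\xi_k=\hg_k-g_k$. For $k\ge1$, define the \emph{window} of the batch and its length by
\[
W_k=(s_{k-1},e_k]\subseteq[1,N],\qquad \tau_k=|W_k|.
\]
Its \emph{lag} $\ell_k$ is the smallest power of two with $\ell_k\ge\tau_k$. The labels increase strictly, and
\begin{equation}\label{eq:order}
s_k\le e_k\le s_{k+1},\qquad b_k\tau_k>\nu\qquad(1\le k<K_i).
\end{equation}
A sum over $(i,k)$ runs over all windows, that is, over $1\le k\le K_i$. The gate limits how many windows overlap.

\begin{lemma}\label{lem:overlap}
Every lag belongs to $\Lags$. For each $n$ and $\ell$, at most $160M/\ell^2$ windows have lag $\ell$ and contain $n$.
\end{lemma}

Extend the iterates by $w_n=w^*$ for $n>N$, and define
\[
\En=\sum_{\ell\in\Lags}\frac1\ell\sum_{n\in\mathbb Z}\|w_{n+\ell}-w_n\|^2 .
\]

\paragraph{Decomposition:}
When jobs are ordered by start time, their gradient errors form a martingale difference sequence. The batches are fixed disjoint sets of jobs. So distinct vectors $\xi_k^i$ are orthogonal in expectation, and $\E\|\xi_k^i\|^2\le\sigma^2/b_k^i$. For $1\le n\le s_k$, the iterate $w_n$ is computed before batch $k$ starts, and hence $\E[\xi_k\cdot(w_n-w^*)]=0$.

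Apply Thm.~\ref{thm:anytime} to each $f_i$ with $u=w^*$, and average over $i$:
\begin{equation}\label{eq:start}
A_N\,\E\big[f(x_N)-f(w^*)\big]\le\frac1M\,\E\sum_{(i,k)}\Big[\sum_{n\in(s_{k-1},s_k]}\alpha_n\hg_k\cdot(w_n-w^*)-\frac{A_{s_{k-1}}}{2L}\|g_k-g_{k-1}\|^2\Big].
\end{equation}
In Eq.~\eqref{eq:start}, machine $i$ contributes to stage $n$ the vector
\[
\hg_0+\sum_{k\ge1}(\hg_k-\hg_{k-1})\mathbf 1\{n>s_{k-1}\}.
\]
The stored vector used in Eq.~\eqref{eq:w} has the same form with $\mathbf 1\{n>e_k\}$ in place of $\mathbf 1\{n>s_{k-1}\}$. Their difference is $\sum_k(\hg_k-\hg_{k-1})\mathbf 1\{n\in W_k\}$.

The algorithm replays each of these missing terms, with weight $\alpha_n/M$, in stage $n+\ell_k$. Since $n+\ell_k>e_k$, the term is available in time. Replays after stage $N$ contribute nothing, because $w_{n+\ell_k}=w^*$ there. This includes all replays of virtual batches.

The right-hand side of Eq.~\eqref{eq:start} therefore equals $\E[\mathrm{(A)}+\mathrm{(B)}+\mathrm{(C)}]$, where
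\begin{align*}
\mathrm{(A)}&=\sum_{n=1}^Nv_n\cdot(w_n-w^*),\\
\mathrm{(B)}&=\frac1M\sum_{(i,k)}\Big[\sum_{n\in W_k}\alpha_n(g_k-g_{k-1})\cdot(w_n-w_{n+\ell_k})-\frac{A_{s_{k-1}}}{2L}\|g_k-g_{k-1}\|^2\Big],\\
\mathrm{(C)}&=\frac1M\sum_{(i,k)}\sum_{n\in W_k}\alpha_n(\xi_k-\xi_{k-1})\cdot(w_n-w_{n+\ell_k}).
\end{align*}
The next three lemmas bound these terms.

\begin{lemma}\label{lem:A}
$\mathrm{(A)}\le\frac\lambda2JD^2-\frac\lambda2\En$.
\end{lemma}
\begin{lemma}\label{lem:B}
$\mathrm{(B)}\le\frac\lambda4\En+320JLD^2$.
\end{lemma}
\begin{lemma}\label{lem:C}
$\E\,\mathrm{(C)}\le\frac\lambda4\E\,\En+JLD^2$.
\end{lemma}

\paragraph{Combining (A), (B) and (C):}
The $\En$ terms cancel, which leaves $A_N\E[f(x_N)-f(w^*)]\le1601JLD^2$. Since $A_N\ge N^2/2$, part (a) follows.

\paragraph{When the algorithm does not stop:}
In this case we use the following lemma.
\begin{lemma}\label{lem:cut}
If Alg.~\ref{alg} does not stop by time $T$, some cut has $R(\C)\le2N$ and $B(\C)\le9M\nu N$.
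\end{lemma}
By Eq.~\eqref{eq:params}, either $B(\C)=0$ or $\sigma D/\sqrt{B(\C)}\ge LD^2/(3N^2)$. Thus $\val(\C)\ge LD^2/(4N^2)$, which is part (b).

For the last claim, take the largest $N\ge1$ with $LD^2/(4N^2)>\eps_*$. This excludes (b), and $LD^2/N^2\le4LD^2/(N+1)^2\le16\eps_*$. If no such $N$ exists, then $x_0$ already has error at most $LD^2/2\le2\eps_*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
At the beginning of any stage $m\in[1,N]$,
\begin{equation}\label{eq:tail}
|\{i:r_i<m-h\}|\le M/h^2\qquad\text{for all integers }h\ge1 .
\end{equation}
This is Eq.~\eqref{eq:gate} for $m\ge2$, and it is trivial for $m=1$. If $m\in W_k^i$, then batch $k$ has not closed at that moment, so $r_i\le s_{k-1}^i$.

Take $m=e_k$ and $h=\lfloor\sqrt M\rfloor+1$. The set in Eq.~\eqref{eq:tail} is then empty. Hence $\tau_k\le h\le2^{J-1}$, which proves the first claim.

By Eq.~\eqref{eq:order}, a stage lies in at most two windows of one machine. This proves the second claim for $\ell\le2$.

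Let $\ell\ge4$ and $h=\ell/4$. Consider a window $(s,e]$ of lag $\ell$ that contains $n$. Its length exceeds $2h$, so it contains a multiple $m$ of $h$ with $s+h<m\le s+2h$. Its machine is counted in Eq.~\eqref{eq:tail} for this $m$ and $h$. Since $n-4h\le s<n$, we have $n-3h<m<n+2h$. There are at most five such multiples $m$, and each accounts for at most $2M/h^2$ windows. The total is at most $10M/h^2=160M/\ell^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:A}}
\begin{proof}
Since $\|w^*\|\le D$, the optimality condition for Eq.~\eqref{eq:w} gives
\[
v_n\cdot(w_n-w^*)\le\frac\lambda2\sum_{\ell\in\Lags}\frac1\ell\Big(\|w_{n-\ell}-w^*\|^2-\|w_n-w^*\|^2-\|w_n-w_{n-\ell}\|^2\Big).
\]
For fixed $\ell$, the sum of the first two terms over $n\in[1,N]$ telescopes to
\[
\ell\|w^*\|^2-\sum_{n=N-\ell+1}^N\|w_n-w^*\|^2=\ell\|w^*\|^2-\sum_{n=N+1}^{N+\ell}\|w_n-w_{n-\ell}\|^2 .
\]
The differences $w_n-w_{n-\ell}$ vanish for $n\notin[1,N+\ell]$. Summing over $\ell$ proves the lemma.
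\end{proof}

\section{Proof of Lemma~\ref{lem:B}}
\begin{proof}
Fix a window $W=(s,e]$ of length $\tau$ and lag $\ell$, and let $\delta=g_k-g_{k-1}$. By Young's inequality and $\sum_{n\in W}\alpha_n^2\le\ell e^2$,
\begin{equation}\label{eq:young}
\sum_{n\in W}\alpha_n\delta\cdot(w_n-w_{n+\ell})\le\frac{e^2\|\delta\|^2}{16L}+4L\ell\sum_{n\in W}\|w_{n+\ell}-w_n\|^2 .
\end{equation}
Sum the last term over all windows and divide by $M$. By Lemma~\ref{lem:overlap}, the result is at most $640L\En=\frac\lambda4\En$. For the first term there are two cases.

\textbf{Case 1: $\tau\le s$.} Here $e^2\le4s^2\le8A_s$. The first term is at most $A_s\|\delta\|^2/(2L)$, and the negative term in (B) cancels it.

\textbf{Case 2: $\tau>s$.} Here $e<2\tau$. All query points have norm at most $D$, so $\|\delta\|\le2LD$ and the first term is at most $\tau^2LD^2$. The windows of lag $\ell$ in this case lie in $[1,2\ell]$. By Lemma~\ref{lem:overlap}, their lengths sum to at most $320M/\ell$, so their squared lengths sum to at most $320M$. Summing over the $J$ lags and dividing by $M$ gives $320JLD^2$.
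\end{proof}

\section{Proof of Lemma~\ref{lem:C}}
\begin{proof}
Assume $\sigma>0$, since otherwise $\mathrm{(C)}=0$. Let $Z_{\ell,n}$ be the sum of $(\xi_k^i-\xi_{k-1}^i)/M$ over the windows of lag $\ell$ that contain $n$. Young's inequality gives
\[
\mathrm{(C)}=\sum_{\ell\in\Lags}\sum_{n=1}^N\alpha_nZ_{\ell,n}\cdot(w_n-w_{n+\ell})\le\frac\lambda4\En+\frac{N^2}{\lambda}\sum_{\ell,n}\ell\,\|Z_{\ell,n}\|^2 .
\]
Each $\xi_k^i$ has coefficient $-1$, $0$ or $1$ in $MZ_{\ell,n}$. By orthogonality and $\ell_k\le2\tau_k$,
\begin{equation}\label{eq:Z}
\E\sum_{\ell,n}\ell\,\|Z_{\ell,n}\|^2\le\frac{2\sigma^2}{M^2}\sum_{(i,k)}\tau_k^2\Big(\frac1{b_k}+\frac1{b_{k-1}}\Big).
\end{equation}
For $k\ge1$ we have $1/b_k\le\tau_k/\nu$. Also $\tau_k^2\tau_{k-1}\le(2\tau_k^3+\tau_{k-1}^3)/3$ for $k\ge2$, and $\tau_1\le N$. So the sum on the right of Eq.~\eqref{eq:Z} is at most
\[
\frac2\nu\sum_{(i,k)}\tau_k^3+N^2\sum_{i=1}^M\frac1{b_0^i}.
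\]
Lemma~\ref{lem:overlap} and the warm-up rule give, respectively,
\[
\sum_{(i,k)}\tau_k^3\le\sum_{\ell\in\Lags}\ell^2\cdot N\cdot\frac{160M}{\ell^2}=160MNJ,\qquad
\sum_{i=1}^M\frac1{b_0^i}\le\frac{M(1+\ln M)}{\nu N}\le\frac{2MJ}{\nu N}.
\]
Therefore
\[
\frac{N^2}\lambda\,\E\sum_{\ell,n}\ell\,\|Z_{\ell,n}\|^2\le\frac{644\,J\sigma^2N^3}{\lambda M\nu}=\frac{644\,JL^2D^2}{\lambda}\le JLD^2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Let $N'<N$ be the last stage that begins by time $T$. Let $t_n$ be the time at which stage $n\ge1$ begins, and set $t_{N'+1}=T+1$.

\paragraph{The first interval:}
Take $I_0=[0,t_1-1]$. The warm-up condition fails at time $t_1-1$. So there is a set $S_0$ of some size $m_0\ge1$ with $c_0\le\nu Nm_0/M$. It contributes at most $M\nu N$ to $B(\C)$.

\paragraph{The remaining intervals:}
We claim that for each $n\in[1,N']$ there are an integer $a\in[1,n]$ and a set $S$ such that $I=[t_{n-a+1},t_{n+1}-1]$ satisfies
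\begin{equation}\label{eq:claim}
\sqrt{M/|S|}\le2a,\qquad M^2c(I,S)/|S|\le8M\nu a .
\end{equation}
Given the claim, start at $n=N'$ and repeatedly replace $n$ by $n-a$ until $n=0$. The resulting intervals partition $[t_1,T]$, and their values of $a$ sum to $N'$. This gives $R(\C)\le1+2N'\le2N$ and $B(\C)\le9M\nu N$.

To prove the claim, suppose first that $t_{n+1}=t_n+1$. Take $a=1$ and let $S$ contain all machines. The interval is a single point, so $c(I,S)=0$.

Otherwise the gate was tested and failed at time $t=t_{n+1}-1$. At that test, for some $h\le n$, the set $S=\{i:r_i\le n-h\}$ had size greater than $M/h^2$. Take $a=\lceil h/2\rceil$. The first inequality in Eq.~\eqref{eq:claim} follows.

Fix $i\in S$, and let $r$ be the value of $r_i$ at the failed test. A job of $i$ inside $I$ starts and ends in stages $n'\ge n-a+1$, and all such stages satisfy $n'-r>h/2$. In particular, the job is not ignored. It belongs to one of two batches.
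\begin{itemize}
\item \emph{The batch with label $r$.} This requires $r\ge1$. The first job of this batch started in stage $r$, before $I$. So each of its jobs inside $I$ starts when the batch has some size $b\ge1$ and has just failed \textsc{Test}. The staleness at that moment exceeds $h/2$, which gives $b\le2\nu/h$. Distinct jobs start at distinct sizes. There are thus at most $2\nu/h$ such jobs.
\item \emph{The batch that is open when the gate fails.} If this batch has a job inside $I$, it failed \textsc{Test} when the last such job ended. Its size at that moment was at most $2\nu/h$.
\end{itemize}
Hence $c(I,S)\le4\nu/h$, and $M^2c(I,S)/|S|\le4M\nu h\le8M\nu a$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Assume $\val(\C)>0$, and write $R=R(\C)$ and $B=B(\C)$. We construct a chain whose links must be discovered in order. The links for interval $I_j$ are held by $S_j$. Set
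\[
G=\min\Big\{\frac{LD^2}{64\kappa^2R^2},\ \frac{\sigma D}{14\sqrt B}\Big\}\ \ge\ \frac{\val(\C)}{64\kappa^2}.
\]

\paragraph{The links:}
Assign $\kappa_0=1$ link to $I_0$, and $\kappa_j=\kappa$ links to each $I_j$ with $j\ge1$. Let $Q_j=\kappa_0+\dots+\kappa_j$, $Q_{-1}=0$ and $Q=Q_p$. Link $k\in(Q_{j-1},Q_j]$ is \emph{held} by the machines of $S_j$. It has multiplier $\mu_k=M/m_j$ and width
\[
\omega_k=2\beta_j\sqrt{\frac{G}{LD^2}}+\frac{44\,G^2M^2c_j}{\kappa_jm_j\sigma^2D^2},\qquad \beta_0=1,\quad\beta_j=\sqrt{M/m_j}\ \ (j\ge1).
\]
The second term is omitted when $c_j=0$. If $c_j>0$, then $\sigma>0$ because $\val(\C)>0$. By the choice of $G$,
\begin{equation}\label{eq:widths}
\sum_{k=1}^Q\omega_k\le2\kappa R\sqrt{\frac{G}{LD^2}}+\frac{44G^2B}{\sigma^2D^2}\le\frac12 ,
\end{equation}
where the term with $B$ is omitted when $B=0$.

Let $\gamma=1/(8Q)$. Let $\psi_k$ be the convex function that vanishes on $(-\infty,\gamma]$ and has derivative $G\min\{1,(y-\gamma)/\omega_k\}$ at $y\ge\gamma$. It is nonnegative, and
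\begin{equation}\label{eq:psi}
\psi_k(y)\ge G\,(y-\gamma-\omega_k/2)\qquad\text{for all }y\in\reals.
\end{equation}

\paragraph{The objective:}
Draw a uniformly random orthonormal system $u_1,\dots,u_Q$ in $\reals^d$. With $\omega_{Q+1}=0$, define
\[
a_k=D\sqrt{\omega_k+\omega_{k+1}},\qquad \zeta_0(x)=1,\qquad \zeta_k(x)=\frac{u_k\cdot x}{a_k}\quad(1\le k\le Q).
\]
Let $\phi_1=-G\zeta_1$, and let $\phi_k=\psi_k(\zeta_{k-1}-\zeta_k)$ for $k\ge2$. Set
\[
f_i=\big[\psi_1(1-\zeta_1)+G\zeta_1\big]+\sum_{k\text{ held by }i}\mu_k\phi_k,\qquad\text{so that}\qquad f=\sum_{k=1}^Q\psi_k(\zeta_{k-1}-\zeta_k).
\]
Each $f_i$ is convex. The point $w^*=\sum_ka_ku_k$ satisfies $f(w^*)=0$, so it is a global minimizer. By Eq.~\eqref{eq:widths}, $\|w^*\|\le D$.

The gradient of $\zeta_{k-1}-\zeta_k$ has squared norm at most $2/(\omega_kD^2)$. For $k\ge2$, the term $\mu_k\phi_k$ therefore has smoothness at most $2\mu_kG/(\omega_k^2D^2)\le L/2$. The bracketed term also has smoothness at most $L/2$, and $\phi_1$ is linear. Count the bracketed term with link $1$. Links of the same parity act on orthogonal subspaces, so each $f_i$ is $L$-smooth.

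\paragraph{The oracle:}
Let $V_k=2\mu_k^2G^2/(\omega_kD^2)$, which bounds $\|\mu_k\nabla\phi_k\|^2$. Let $\pi_k=V_k/(V_k+\sigma^2)$. This probability is the same for all links of one interval. Define the \emph{frontier} of $x$ by
\[
k(x)=1+\max\{k\in[0,Q]:|\zeta_k(x)|>\gamma/2\}.
\]
Every link $k>k(x)$ has $\nabla\phi_k(x)=0$. Each sample $z$ is uniform on the real interval $[0,1]$. If $k=k(x)\le Q$ and machine $i$ holds link $k$, it returns
\[
g_i(x;z)=\nabla f_i(x)+\Big(\frac{\mathbf 1\{z\le\pi_k\}}{\pi_k}-1\Big)\mu_k\nabla\phi_k(x).
\]
Otherwise it returns $\nabla f_i(x)$. The estimate is unbiased, with variance at most $(1/\pi_k-1)V_k=\sigma^2$.

\paragraph{Bounding the progress:}
We define levels recursively, from the schedule and the samples alone. Let $\rho_t$ be the largest level of a job that has ended by time $t$, or $0$ if there is none. A job that starts at time $s$ is \emph{lucky} if $\rho_s<Q$, its machine holds link $\rho_s+1$, and its sample satisfies $z\le\pi_{\rho_s+1}$. Its level is $\rho_s+1$ if it is lucky, and $\rho_s$ otherwise.

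Let $\pi$ be the probability attached to the links of $I_j$. Call $I_j$ \emph{bad} if at least $\kappa_j$ jobs of $S_j$ inside $I_j$ have $z\le\pi$. This is impossible if $c_j=0$. If $c_j>0$, the choice of widths gives $m_jc_j\pi\le\kappa_j/22$, so
\[
\Pr[I_j\text{ is bad}]\le\binom{m_jc_j}{\kappa_j}\pi^{\kappa_j}\le(\mathrm e/22)^{\kappa_j}\le8^{-\kappa_j}.
\]
Thus some interval is bad with probability at most $1/8+q8^{-\kappa}\le1/4$.

Suppose that no interval is bad. We show by induction on $j$ that $\rho_t<Q_j$ throughout $I_j$. By the induction hypothesis, all jobs that start before $I_j$ have level at most $Q_{j-1}$. Suppose that $\rho_t\ge Q_j$ for some $t\in I_j$. For each $k\in(Q_{j-1},Q_j]$, take a job that ends earliest among those of level at least $k$. This job is lucky, has level exactly $k$, and lies inside $I_j$. These $\kappa_j$ distinct jobs make $I_j$ bad, a contradiction. Therefore
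\begin{equation}\label{eq:progress}
\Pr[\rho_T<Q]\ge3/4 .
\end{equation}

\paragraph{Undiscovered directions cannot be guessed:}
Condition on the samples and on the random seed of the algorithm. All levels are then fixed. Treat the output as a query at time $T$. Call a query $x$ made at time $t$ \emph{regular} if $|\zeta_k(x)|\le\gamma/2$ for all $k>\rho_t$.

Consider a surrogate run, in which a job of level $\rho$ is answered with $u_k$ replaced by $0$ for all $k>\rho$. We check that a regular query $x$, made at time $s$, gets the same answer in both runs. The frontier is the same in both and is at most $\rho_s+1$. So all links beyond $\rho_s+1$ contribute zero, which settles the case of a lucky job. If $\rho_s=Q$, nothing is replaced. For any other job, link $\rho_s+1$ also contributes zero: it lies beyond the frontier, or the machine does not hold it, or the oracle erases it. Finally, when $\rho_s=0$, the bracketed term of $f_i$ has zero gradient in both runs, since $1-\zeta_1(x)\ge\gamma+\omega_1$.

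In the surrogate run, a query at time $t$ is a function of $u_1,\dots,u_{\rho_t}$. Given these vectors, each later $u_k$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives
\[
\Pr\big[|\zeta_k(x)|>\gamma/2\big]\le\frac{4\bar D^2}{(d-Q)\gamma^2a_k^2}\qquad(k>\rho_t).
\]
There are at most $MT+1$ queries. For sufficiently large $d$, a union bound shows that all of them are regular with probability at least $3/4$. On this event the two runs coincide, by induction on time.

\paragraph{Final bound:}
By Eq.~\eqref{eq:progress}, with probability at least $1/2$ the output satisfies $|\zeta_Q(\hat x)|\le\gamma/2$. Summing Eq.~\eqref{eq:psi} over the links and using Eq.~\eqref{eq:widths} then gives
\[
f(\hat x)\ge G\Big(1-\frac\gamma2-Q\gamma-\frac14\Big)\ge\frac G2 .
\]
Since $f\ge0=f(w^*)$, the expected error is at least $G/4\ge\val(\C)/(256\kappa^2)$. This expectation includes the choice of $u_1,\dots,u_Q$, so the bound holds for some fixed choice.
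\end{proof}

\end{document}
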